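# No Spurious Local Minima in Inductive Matrix Completion from Nearly Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least squares loss for inductive matrix completion, in which a rank-$r$ interaction between two sets of $n$ features is fitted in factorized form. This loss was known to be free of spurious local minima only with a sample size quadratic in $n$. We prove the same property with $O(n(r+\log n))$ samples for sub-Gaussian features, and with $O(rn\log n)$ samples for fixed incoherent features that satisfy a spread condition. The result needs no regularizer, does not depend on the condition number, and extends to noise and overestimated rank. Two lower bounds complete the picture. For Gaussian features the order $n(r+\log n)$ is optimal, including the logarithm. Under incoherence alone, spurious local minima persist up to order $n^2\log n$ samples.

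## 1 Introduction

Many prediction tasks assign a score to a pair of objects, such as a user and a product, or a gene and a disease (Natarajan and Dhillon, 2014). When the objects have feature vectors $\mathbf a$ and $\mathbf b$, inductive matrix completion models the score as $\mathbf a^\top\mathbf M^*\mathbf b$ for an unknown matrix $\mathbf M^*$ of rank $r$ (Jain and Dhillon, 2013; Xu et al., 2013). With $n$ features on each side the model has about $rn$ parameters, however large the number $d$ of objects may be. The simplest way to fit it is to write $\mathbf M=\mathbf U\mathbf V^\top$ and run local search on the squared error.

Existing theory supports this practice only in part. Sample sizes nearly linear in $n$ are achieved by convex relaxation (Xu et al., 2013), and by gradient methods that rely on spectral initialization and projections (Zhang et al., 2018). These results do not describe the loss away from the solution. Zilber and Nadler (2022) proved that the loss has no spurious local minima anywhere, but they need order $n^2\log d$ samples. At that sample size, linear regression already recovers $\mathbf M^*$ without using its rank. This leaves the following question open:

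**Is the factorized loss free of spurious local minima when the sample size is nearly linear in $n$?**

We show that the answer depends on the features, and we determine the sample size in the two standard feature models.

- For sub-Gaussian features, $O(n(r+\log n))$ samples suffice. For Gaussian features, this order is necessary.
- For features that are only assumed incoherent, the answer is no. The quadratic bound of Zilber and Nadler (2022) cannot be improved.
- For incoherent features in which no direction depends heavily on a rare set of objects, $O(rn\log n)$ samples suffice.

In the positive cases, a parameter-free local search started at zero converges to $\mathbf M^*$ in polynomial time.

### 1.1 Main Challenges and Technical Insights

The usual route to a global landscape theorem is the restricted isometry property (RIP), which says that the sampling operator nearly preserves the norm of every low-rank matrix. With $m\ll n^2$ samples, RIP is false here (Zhong et al., 2015; Cai and Zhang, 2015). A rank-one matrix aligned with the two feature vectors of one sample has its squared norm inflated by about $n^2/m$. This matters because the standard analysis needs an upper bound on the part of the residual that is quadratic in the error of the factors.

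Our first observation is that this upper bound can be avoided altogether. Let $\mathbf H$ be the difference between the current factors $\mathbf W$ and the true ones. Write the residual as $\mathbf t+\mathbf w$, where $\mathbf t$ is linear in $\mathbf H$ and $\mathbf w$ is quadratic. The noiseless loss $f$ satisfies the exact identity

$$\nabla^2f(\mathbf W)[\mathbf H,\mathbf H]-6\langle\nabla f(\mathbf W),\mathbf H\rangle=\|\mathbf t\|^2-6\|\mathbf t+\mathbf w\|^2. \tag{1.1}$$

To show that the right side is negative, we need an upper bound only on $\mathbf t$. This vector comes from the tangent space at $\mathbf M^*$, a fixed linear space of dimension at most $2rn$. For all other low-rank matrices we need only a lower bound, and a few inflated samples cannot damage a lower bound.

Our second observation is that each of these two bounds fails for a reason that also creates local minima. With fewer than $n\log n$ Gaussian samples, up to a constant, one extreme sample can be fitted with both of its factors reversed in sign, and a barrier separates this fit from the truth. With rare features, a large matrix can hide on a pair of features that never occur together.

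### 1.2 Organization and Notation

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 describes the local search method, Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. The adjoint of a linear map $\mathcal A$ is $\mathcal A^*$. The symbols $c,C,c_1,c_2,\ldots$ denote positive constants, which may differ between statements. They are universal, except that they may depend on the sub-Gaussian parameter $\tau$ when it is present.

## 2 Related Work

### 2.1 Landscapes of Low-Rank Problems

Absence of spurious local minima was proved for matrix sensing under RIP by Bhojanapalli et al. (2016) and Park et al. (2017). For matrix completion with an incoherence regularizer, it was proved by Ge et al. (2016, 2017) and Chen and Li (2019). We use the balancing term and Procrustes alignment of Tu et al. (2016), and the test direction of Ge et al. (2017). Our combination of the first- and second-order conditions differs from theirs, and this is what removes the need for an upper RIP bound.

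The closest work in technique concerns phase retrieval, where RIP also fails. Sun et al. (2018) and Cai et al. (2023) established benign landscapes in that rank-one problem. McRae (2025) used the criticality conditions to reduce the analysis to a lower isometry and a bound at the ground truth. That analysis uses positive semidefinite measurements and overparameterization. Ours allows arbitrary linear measurements of a rectangular matrix at its exact rank.

Our lower bounds also have precedents. Liu et al. (2024) showed that local convexity in phase retrieval breaks down below order $n\log n$ samples. Pathologies of low-rank approximation with weights or missing entries appear in Srebro and Jaakkola (2003) and Gillis and Glineur (2011).

### 2.2 Inductive Matrix Completion

Jain and Dhillon (2013) analyzed alternating minimization, and Xu et al. (2013) analyzed nuclear norm minimization. Zhang et al. (2018) obtained linear convergence with nearly linearly many samples. We use two ingredients from their analysis: concentration on the tangent space, and the fact that a crude operator bound suffices within an inverse-polynomial distance of the solution. Yang and Ma (2026) extended sample-efficient recovery to noisy observations and inexact features.

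Ghassemi et al. (2018) studied the global landscape of a regularized objective. To our knowledge, the best previous landscape guarantee is that of Zilber and Nadler (2022). Table 1 summarizes the comparison.

Table 1: Sample sizes for inductive matrix completion, with incoherence, spread and sub-Gaussian parameters treated as constants. Here $\kappa$ is the condition number.

| Result | Features | Samples | Conclusion |
|:--|:--|:--|:--|
| Xu et al. (2013) | incoherent | $O(rn\log n\log d)$ | convex recovery |
| Zhang et al. (2018) | incoherent | $O(r^2\kappa^2n\log n\log d)$ | recovery from a spectral start |
| Zilber and Nadler (2022) | incoherent | $O(n^2\log d)$ | no spurious minima |
| **Theorem 5.5** | incoherent and spread | $O(rn\log n)$ | no spurious minima |
| **Theorems 5.5 and 5.6** | Gaussian | $\Theta(n(r+\log n))$ | threshold for all local minima to recover $\mathbf M^*$ |
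| **Theorem 5.7** | incoherent | up to order $n^2\log n$ | spurious minima can exist |

## 3 Problem Setup and Preliminaries

Let $\mathbf M^*=\overline{\mathbf U}\boldsymbol\Sigma\overline{\mathbf V}^\top\in\mathbb R^{n_1\times n_2}$ have singular values $\sigma_1\ge\cdots\ge\sigma_r>0$. Put $\kappa=\sigma_1/\sigma_r$ and $n=\max\{n_1,n_2\}\ge2$. We observe $(\mathbf a_i,\mathbf b_i,y_i)$, where

$$y_i=\mathbf a_i^\top\mathbf M^*\mathbf b_i+\xi_i,\qquad i=1,\ldots,m, \tag{3.1}$$

and $\xi_i$ is noise. The pairs $(\mathbf a_i,\mathbf b_i)$ are independent copies of $(\mathbf a,\mathbf b)$. The vectors $\mathbf a$ and $\mathbf b$ are independent and isotropic, meaning that $\mathbb E\mathbf a\mathbf a^\top=\mathbf I$ and $\mathbb E\mathbf b\mathbf b^\top=\mathbf I$.

This includes the usual finite model. Take feature matrices $\mathbf X_L\in\mathbb R^{d_1\times n_1}$ and $\mathbf X_R\in\mathbb R^{d_2\times n_2}$ with orthonormal columns. Let $\mathbf a$ and $\mathbf b$ be uniformly random rows of $\sqrt{d_1}\mathbf X_L$ and $\sqrt{d_2}\mathbf X_R$. Then (3.1) samples rescaled entries of $\mathbf X_L\mathbf M^*\mathbf X_R^\top$ uniformly with replacement.

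We consider two settings. The first combines the standard incoherence condition with a spread condition.

**Assumption 3.1** (Incoherence). Almost surely,

$$\|\mathbf a\|^2,\ \|\mathbf b\|^2\le\mu_1n\qquad\text{and}\qquad\|\overline{\mathbf U}^\top\mathbf a\|^2,\ \|\overline{\mathbf V}^\top\mathbf b\|^2\le\mu_0r.$$

**Assumption 3.2** (Spread). There is $K\ge1$ such that, for all unit vectors $\mathbf u,\mathbf v$,

$$\mathbb E\min\{\langle\mathbf a,\mathbf u\rangle^2,K\}\ge0.95\qquad\text{and}\qquad\mathbb E\min\{\langle\mathbf b,\mathbf v\rangle^2,K\}\ge0.95.$$

In words, clipping removes at most five percent of the second moment of any feature direction. Since $(x-K)_+\le x^2/(4K)$, the condition holds whenever all directions have fourth moment at most $K/5$.

The second setting needs neither assumption separately.

**Assumption 3.3** (Sub-Gaussian features). For all unit $\mathbf u,\mathbf v$ and all $q\ge2$, the $L^q$ norms of $\langle\mathbf a,\mathbf u\rangle$ and $\langle\mathbf b,\mathbf v\rangle$ are at most $\tau\sqrt q$.

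This implies Assumption 3.2 with $K=80\tau^4$.

Define $\mathcal A(\mathbf Z)=m^{-1/2}(\mathbf a_i^\top\mathbf Z\mathbf b_i)_{i\le m}$, $\mathbf e=m^{-1/2}(\xi_i)_{i\le m}$ and $\mathbf y=\mathcal A(\mathbf M^*)+\mathbf e$. Fix a search rank $k\ge r$. For $\mathbf W=[\mathbf U;\mathbf V]\in\mathbb R^{(n_1+n_2)\times k}$, we study

$$f_0(\mathbf W)=\tfrac12\|\mathcal A(\mathbf U\mathbf V^\top)-\mathbf y\|^2,\qquad f_1(\mathbf W)=f_0(\mathbf W)+\tfrac18\|\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V\|^2. \tag{3.2}$$

The first is the plain loss, and the second adds the customary balancing term. For the noiseless landscape of $f_0$, isotropy is only a normalization, because whitening the features is a linear change of the variables $\mathbf U,\mathbf V$.

A point is *second-order critical* if its gradient vanishes and its Hessian is positive semidefinite. Every local minimum is second-order critical. A local minimum is *spurious* if it is not global.

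## 4 The Proposed Algorithm

Our landscape results are not tied to any algorithm. To give a self-contained algorithmic consequence, we analyze the following version of gradient descent with negative curvature steps.

**Algorithm 1** Local search for inductive matrix completion
___
**Input:** the samples and the rank $k=r$.

Set $\mathbf W^0=\mathbf 0$. For $t=0,1,2,\ldots$:

1. Let $\mathbf E_1=\nabla f_1(\mathbf W^t)$.
2. Let $\mathbf E_2$ be an eigenvector for the smallest eigenvalue of $\nabla^2f_1(\mathbf W^t)$.
3. Let $\mathbf W^{t+1}$ minimize $f_1$ over the two lines $\{\mathbf W^t+s\mathbf E_j:s\in\mathbb R\}$, $j=1,2$.

**Output:** $\mathbf M^t=\mathbf U^t(\mathbf V^t)^\top$.
___

Each line search minimizes a nonnegative polynomial of degree at most four in one variable. All samples are used at every iteration. There is no initialization phase, projection or step size.

## 5 Main Theory

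Let $\mathcal T=\{\overline{\mathbf U}\mathbf A^\top+\mathbf B\overline{\mathbf V}^\top:\mathbf A\in\mathbb R^{n_2\times r},\mathbf B\in\mathbb R^{n_1\times r}\}$ be the tangent space at $\mathbf M^*$. The following property replaces RIP.

**Definition 5.1.** A linear map $\mathcal A$ is a *one-sided isometry* at $\mathbf M^*$ if

$$\|\mathcal A(\mathbf Z)\|^2\ge\tfrac78\|\mathbf Z\|^2\quad\text{whenever }\operatorname{rank}(\mathbf Z)\le2k, \tag{5.1}$$

$$\|\mathcal A(\mathbf Z)\|^2\le\tfrac98\|\mathbf Z\|^2\quad\text{whenever }\mathbf Z\in\mathcal T. \tag{5.2}$$

Our first theorem is deterministic. It applies to any linear map and any noise vector.

**Theorem 5.2** (Landscape). Let $\mathcal A$ be a one-sided isometry at $\mathbf M^*$, and put $\nu=\sqrt{2k}\,\|\mathcal A^*(\mathbf e)\|_{\rm op}$. Every second-order critical point of $f_0$ or $f_1$ satisfies

$$\|\mathbf U\mathbf V^\top-\mathbf M^*\|\le41\nu.$$

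Moreover, let $\epsilon_1,\epsilon_2\ge0$. If $\|\nabla f_1(\mathbf W)\|\le\epsilon_1$ and $\nabla^2f_1(\mathbf W)\succeq-\epsilon_2\mathbf I$, then

$$\|\mathbf U\mathbf V^\top-\mathbf M^*\|\le C\big(\nu+k^{1/6}\epsilon_1^{2/3}+k^{1/2}\epsilon_2\big).$$

Theorem 5.2 places no upper bound on $\mathcal A$ outside $\mathcal T$. For this reason its hypothesis can hold with far fewer samples than RIP.

**Theorem 5.3** (Sample size). Suppose that one of the following holds.

**(a)** Assumptions 3.1 and 3.2 hold, and $m\ge c_1\big(\mu_0\mu_1rn\log n+K^2\log(2K)\,kn\big)$.

**(b)** Assumption 3.3 holds, and $m\ge c_1n(k+\log n)$.

Then $\mathcal A$ is a one-sided isometry at $\mathbf M^*$ with probability at least $1-c_2/n$.

**Theorem 5.4** (Local search). Let $k=r$ and $\mathbf e=\mathbf 0$, and let $\mathcal A$ be a one-sided isometry at $\mathbf M^*$. Put $\Lambda=\max\{1,\|\mathcal A\|_{\rm op}^2\}$. For every $\epsilon\in(0,1)$, Algorithm 1 satisfies $\|\mathbf M^t-\mathbf M^*\|\le\epsilon\sigma_r$ whenever

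$$t\ge C(\Lambda r\kappa^2)^4+C\kappa\log(1/\epsilon).$$

The first term counts the iterations needed to approach the solution. We have not optimized it, and we claim no improvement in running time over methods with spectral initialization.

Combining these theorems gives the main result.

**Theorem 5.5.** Assume condition (a) or (b) of Theorem 5.3. Each of the following statements holds with probability at least $1-c/n$.

1. Without noise, every second-order critical point of $f_0$ or $f_1$ satisfies $\mathbf U\mathbf V^\top=\mathbf M^*$. Thus there are no spurious local minima, and every other critical point has a direction of negative curvature.
2. Without noise and with $k=r$, Algorithm 1 reaches error $\epsilon\sigma_r$ within $\operatorname{poly}(n,\kappa)+O(\kappa\log(1/\epsilon))$ iterations, simultaneously for all $\epsilon\in(0,1)$.
3. Let the $\xi_i$ be independent $N(0,\sigma^2)$ variables, independent of the features. Every second-order critical point of $f_0$ or $f_1$ satisfies

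$$\|\mathbf U\mathbf V^\top-\mathbf M^*\|^2\le\begin{cases}C\sigma^2\mu_1kn\log n/m&\text{under (a)},\\ C\sigma^2kn/m&\text{under (b)}.\end{cases}$$

The sample size depends on neither $\kappa$, the target accuracy, nor the ambient dimension. Under (b) with $k=r$, every local minimum attains the parametric rate $\sigma^2rn/m$.

The next theorem shows that both terms in condition (b) are needed.

**Theorem 5.6** (Optimality for Gaussian features). Let $\mathbf a,\mathbf b\sim N(\mathbf 0,\mathbf I_n)$, let $k=r$, and suppose there is no noise.

1. Suppose that $r=1$ or $\sigma_{r-1}\ge2000\sigma_r$. If $c_1rn\le m\le c_2n\log n$, then $f_0$ and $f_1$ have a spurious local minimum with probability at least $1-c_3/n$.
2. If $m<r(2n-r)$, then almost surely $f_0$ and $f_1$ have a global minimum with $\mathbf U\mathbf V^\top\ne\mathbf M^*$.

When $r$ is at most a small multiple of $\log n$, apply the first part with $m=\lfloor c_2n\log n\rfloor$. Otherwise apply the second with $m=rn-1$. In both cases the first conclusion of Theorem 5.5 fails at a sample size of order $n(r+\log n)$, even with bounded $\kappa$. The spurious minima in the first part lie within distance $O(\sigma_r\sqrt{\log n/n})$ of $\mathbf M^*$, so what they obstruct is exact recovery.

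Without the spread condition, the failure is much more severe.

**Theorem 5.7** (Incoherence is not enough). Let $n,\mu\ge2$ be integers and let $d$ be a multiple of $\mu n$. There are $d\times n$ feature matrices and a rank-one $\mathbf M^*$, satisfying Assumption 3.1 with $\mu_0=2$ and $\mu_1=\mu$, with the following property. Suppose that $k=1$, there is no noise, and

$$4\mu n\log n\le m\le\mu^2n^2\log n.$$

Then, with probability at least $1-c/\sqrt n$, the matrix $\mathbf M^*$ is the only rank-one matrix that fits the data, yet $f_0$ and $f_1$ have a local minimum with the same positive loss as $\mathbf W=\mathbf 0$.

For $d$ polynomial in $n$, this matches the $O(\mu_1^2n^2\log d)$ bound of Zilber and Nadler (2022), including its dependence on $\mu_1$.

## 6 Conclusions and Future Work

A lower isometry on low-rank matrices, together with an upper bound on one tangent space, rules out spurious local minima. For inductive matrix completion, this lowers the sufficient sample size from quadratic to nearly linear when the features are spread, and gives the optimal order for Gaussian features. Under incoherence alone, no such improvement is possible. It remains open whether spread on only one side suffices, which is the situation in multi-label learning. It would also be useful to find the true number of iterations that gradient descent needs from a random start.

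## A Proofs of the Main Results

Let $\mathbf J=\operatorname{diag}(\mathbf I_{n_1},-\mathbf I_{n_2})$, and define the homogeneous quadratic maps

$$\Phi(\mathbf W)=\big(\mathcal A(\mathbf U\mathbf V^\top),\ \tfrac12\mathbf W^\top\mathbf J\mathbf W\big),\qquad\Phi_0(\mathbf W)=\big(\mathbf U\mathbf V^\top,\ \tfrac12\mathbf W^\top\mathbf J\mathbf W\big).$$

Pairs carry the Euclidean norm, and $D\Phi$ denotes the derivative of $\Phi$.

Let $\mathbf W^\circ$ be $[\overline{\mathbf U};\overline{\mathbf V}]\boldsymbol\Sigma^{1/2}$, padded with zeros to $k$ columns. Given $\mathbf W$, take a singular value decomposition $\mathbf W^{\circ\top}\mathbf W=\mathbf O_1\boldsymbol\Theta\mathbf O_2^\top$ and set

$$\mathbf W^*=[\mathbf U^*;\mathbf V^*]=\mathbf W^\circ\mathbf O_1\mathbf O_2^\top,\qquad\mathbf H=[\mathbf H_U;\mathbf H_V]=\mathbf W-\mathbf W^*.$$

Then $\mathbf U^*\mathbf V^{*\top}=\mathbf M^*$ and $\mathbf W^{*\top}\mathbf J\mathbf W^*=\mathbf 0$. The matrix $\mathbf W^\top\mathbf W^*=\mathbf O_2\boldsymbol\Theta\mathbf O_2^\top$ is symmetric and positive semidefinite. We measure the error by

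$$\rho^2=\|\Phi_0(\mathbf W)-\Phi_0(\mathbf W^*)\|^2=\|\mathbf U\mathbf V^\top-\mathbf M^*\|^2+\tfrac14\|\mathbf W^\top\mathbf J\mathbf W\|^2.$$

The matrix $\mathbf U\mathbf V^\top-\mathbf M^*$ has rank at most $2k$. For every direction $\mathbf E$, the first component of $D\Phi_0(\mathbf W^*)\mathbf E$ lies in $\mathcal T$. A one-sided isometry therefore satisfies

$$\|\Phi(\mathbf W)-\Phi(\mathbf W^*)\|^2\ge\tfrac78\rho^2,\qquad\|D\Phi(\mathbf W^*)\mathbf E\|^2\le\tfrac98\|D\Phi_0(\mathbf W^*)\mathbf E\|^2. \tag{A.1}$$

### A.1 Proof of Theorem 5.2

The following lemma does not involve the samples. It is proved in Section B.1. Bounds like those in part (ii) appear in Tu et al. (2016) and Ge et al. (2017).

**Lemma A.1** (Geometry of the factorization). For every $\mathbf W$ and every direction $\mathbf E$:

(i) $\|D\Phi_0(\mathbf W^*)\mathbf H\|^2\le\frac{17}4\rho^2$.

(ii) $\|\mathbf H\|^2\le\sqrt{8k}\,\rho$. If $k=r$, then also $\|\mathbf H\|^2\le4\rho^2/\sigma_r$.

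(iii) $\|\Phi_0(\mathbf E)\|\le\frac12\|\mathbf E\|^2$ and $\|D\Phi_0(\mathbf W^*)\mathbf E\|^2\le3\sigma_1\|\mathbf E\|^2$.

*Proof of Theorem 5.2.* Put $\mathbf t=D\Phi(\mathbf W^*)\mathbf H$, $\mathbf w=\Phi(\mathbf H)$ and $\mathbf N=\mathcal A^*(\mathbf e)$. Also put

$$\mathbf Z=\mathbf U\mathbf V^\top-\mathbf M^*,\qquad\mathbf T=\mathbf H_U\mathbf V^{*\top}+\mathbf U^*\mathbf H_V^\top,$$

so that $\mathbf H_U\mathbf H_V^\top=\mathbf Z-\mathbf T$. Along the line through $\mathbf W^*$ and $\mathbf W$,

$$g(s):=f_1(\mathbf W^*+s\mathbf H)=\tfrac12\|s\mathbf t+s^2\mathbf w\|^2-\langle\mathbf N,s\mathbf T+s^2(\mathbf Z-\mathbf T)\rangle+\tfrac12\|\mathbf e\|^2.$$

Differentiating gives

$$g'(1)=\|\mathbf t\|^2+3\langle\mathbf t,\mathbf w\rangle+2\|\mathbf w\|^2-\langle\mathbf N,2\mathbf Z-\mathbf T\rangle,$$

$$g''(1)=\|\mathbf t\|^2+6\langle\mathbf t,\mathbf w\rangle+6\|\mathbf w\|^2-\langle\mathbf N,2\mathbf Z-2\mathbf T\rangle.$$

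Hence

$$g''(1)-6g'(1)=\|\mathbf t\|^2-6\|\mathbf t+\mathbf w\|^2+\langle\mathbf N,10\mathbf Z-4\mathbf T\rangle,$$

which is (1.1) when there is no noise.

Since $\mathbf t+\mathbf w=\Phi(\mathbf W)-\Phi(\mathbf W^*)$, (A.1) and Lemma A.1(i) give

$$\|\mathbf t\|^2-6\|\mathbf t+\mathbf w\|^2\le\Big(\frac98\cdot\frac{17}4-6\cdot\frac78\Big)\rho^2=-\frac{15}{32}\rho^2.$$

Both $\mathbf Z$ and $\mathbf T$ have rank at most $2k$. We have $\|\mathbf Z\|\le\rho$, and Lemma A.1(i) gives $\|\mathbf T\|\le\sqrt{17}\rho/2$. The noise term is thus at most $\nu(10\|\mathbf Z\|+4\|\mathbf T\|)\le19\nu\rho$. We conclude that, for every $\mathbf W$,

$$\nabla^2f_1(\mathbf W)[\mathbf H,\mathbf H]-6\langle\nabla f_1(\mathbf W),\mathbf H\rangle\le-\tfrac{15}{32}\rho^2+19\nu\rho. \tag{A.2}$$

**The balanced loss.** At a second-order critical point of $f_1$, the left side of (A.2) is nonnegative. So $\|\mathbf Z\|\le\rho\le41\nu$. At an approximate critical point, (A.2) and Lemma A.1(ii) give

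$$\tfrac{15}{32}\rho^2\le19\nu\rho+6\epsilon_1(8k)^{1/4}\rho^{1/2}+\epsilon_2\sqrt{8k}\,\rho.$$

One of the three terms on the right is at least a third of the left side, and the stated bound follows.

**The plain loss.** Let $\mathbf W$ be second-order critical for $f_0$.

Suppose first that $\mathbf U$ and $\mathbf V$ have full column rank. The singular value decomposition of $\mathbf U\mathbf V^\top$ gives an invertible $\mathbf G$ such that $\mathbf W'=[\mathbf U\mathbf G;\mathbf V\mathbf G^{-\top}]$ satisfies $\mathbf W'^\top\mathbf J\mathbf W'=\mathbf 0$. This invertible linear change of variables preserves $f_0$, so $\mathbf W'$ is second-order critical for $f_0$. It also minimizes the balancing term. Hence it is second-order critical for $f_1$, and the previous case applies.

Otherwise we may assume by symmetry that $\mathbf U\mathbf x=\mathbf 0$ for a unit vector $\mathbf x$. Let $\mathbf R=\mathcal A^*(\mathcal A(\mathbf U\mathbf V^\top)-\mathbf y)$. In the direction $[\mathbf p\mathbf x^\top;s\mathbf q\mathbf x^\top]$, the Hessian of $f_0$ equals

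$$\|\mathcal A(\mathbf p(\mathbf V\mathbf x)^\top)\|^2+2s\,\mathbf p^\top\mathbf R\mathbf q.$$

This is nonnegative for all $s,\mathbf p,\mathbf q$, so $\mathbf R=\mathbf 0$. It follows that $\frac78\|\mathbf Z\|^2\le\|\mathcal A(\mathbf Z)\|^2=\langle\mathbf N,\mathbf Z\rangle\le\nu\|\mathbf Z\|$, which implies the claim. □

### A.2 Proof of Theorem 5.3

The two inequalities in Definition 5.1 are proved separately, in Sections B.2 and B.3.

**Lemma A.2** (Lower isometry). Under Assumption 3.2, if $m\ge CK^2\log(2K)\,kn$, then (5.1) holds with probability at least $1-e^{-n}$.

**Lemma A.3** (Tangent space bound). Inequality (5.2) holds with probability at least $1-C/n$ in each of the following cases:

- Assumption 3.1 holds and $m\ge C\mu_0\mu_1rn\log n$.
- Assumption 3.3 holds and $m\ge Cn(r+\log n)$.

*Proof of Theorem 5.3.* Apply both lemmas and take a union bound. In case (b), use $K=80\tau^4$. □

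### A.3 Proof of Theorem 5.4

*Proof.* The algorithm commutes with rescaling, so assume $\sigma_r=1$. At an iterate $\mathbf W$, write $f=f_1(\mathbf W)$ and $\mathbf z=\Phi(\mathbf W)-\Phi(\mathbf W^*)$, so that $\|\mathbf z\|^2=2f$. By (A.1) and Lemma A.1(ii),

$$\|\mathbf H\|^2\le4\rho^2\le5\|\mathbf z\|^2,\qquad\|\mathbf z\|^2\le\Lambda\rho^2. \tag{A.3}$$

Lemma A.1(iii) gives $\|\Phi(\mathbf E)\|\le\frac12\sqrt\Lambda\|\mathbf E\|^2$ for every $\mathbf E$. Polarization then gives $\|D\Phi(\mathbf H)\|_{\rm op}\le\sqrt\Lambda\|\mathbf H\|$. For a unit direction $\mathbf E$, let $\mathbf p=D\Phi(\mathbf W)\mathbf E$ and $\mathbf q=\Phi(\mathbf E)$. Since $D\Phi(\mathbf W)=D\Phi(\mathbf W^*)+D\Phi(\mathbf H)$, (A.1) and Lemma A.1(iii) imply

$$\|\mathbf p\|\le2\sqrt\kappa+\sqrt\Lambda\|\mathbf H\|,\qquad\|\mathbf q\|\le\sqrt\Lambda/2. \tag{A.4}$$

We also have the exact expansion

$$f_1(\mathbf W+s\mathbf E)=f+s\langle\nabla f_1,\mathbf E\rangle+\frac{s^2}2\nabla^2f_1[\mathbf E,\mathbf E]+s^3\langle\mathbf p,\mathbf q\rangle+\frac{s^4}2\|\mathbf q\|^2, \tag{A.5}$$

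where $\nabla^2f_1[\mathbf E,\mathbf E]=\|\mathbf p\|^2+2\langle\mathbf z,\mathbf q\rangle$. The line search does at least as well as any step that we exhibit.

**Global stage: $f>1/(50\Lambda)$.** Let $\Gamma=\Lambda r\kappa^2$. Since $\mathbf M^*\in\mathcal T$ and the loss never increases, $f\le f_1(\mathbf 0)\le r\kappa^2$. By (A.3) and (A.4),

$$\|\mathbf p\|\le6\sqrt\Gamma,\qquad\|\mathbf q\|\le\sqrt\Gamma/2,\qquad\|\mathbf z\|\|\mathbf q\|\le\sqrt\Gamma,\qquad\rho\ge1/(5\Gamma).$$

For $|s|\le1$, the last three terms of (A.5) sum to at most $23\Gamma s^2$, and the last two sum to at most $4\Gamma|s|^3$.

By (A.2), either $6\langle\nabla f_1,\mathbf H\rangle\ge\frac{15}{64}\rho^2$ or $\nabla^2f_1[\mathbf H,\mathbf H]\le-\frac{15}{64}\rho^2$. Recall that $\|\mathbf H\|\le2\rho$.

- In the first case, $\|\nabla f_1\|\ge\rho/52\ge\gamma:=1/(260\Gamma)$. A gradient step of length $\gamma/(46\Gamma)$ lowers the loss by at least $\gamma^2/(92\Gamma)$.
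- In the second case, the smallest eigenvalue of the Hessian is at most $-1/18$. Take a step of length $s=1/(288\Gamma)$ along its eigenvector, with the sign that makes the linear term nonpositive. This lowers the loss by at least $s^2/72$.

Each iteration gains at least $c/\Gamma^3$, so this stage lasts at most $C\Gamma^4$ iterations.

**Local stage: $0<f\le1/(50\Lambda)$.** As in the last phase of Zhang et al. (2018), the crude bound $\Lambda$ now makes the quadratic part of the residual negligible. We have $\sqrt\Lambda\|\mathbf z\|\le1/5$. Hence (A.3) and (A.4) give $\|\mathbf p\|\le3\sqrt\kappa$ and

$$\|\Phi(\mathbf H)\|\le\tfrac52\sqrt\Lambda\|\mathbf z\|^2\le\tfrac12\|\mathbf z\|.$$

Therefore $\langle\nabla f_1,\mathbf H\rangle=\langle\mathbf z,\mathbf z+\Phi(\mathbf H)\rangle\ge f$. Together with $\|\mathbf H\|^2\le10f$, this gives $\|\nabla f_1\|^2\ge f/10$.

For $|s|\le\Lambda^{-1/2}$, the last three terms of (A.5) sum to at most $7\kappa s^2$. The length $s=\|\nabla f_1\|/(14\kappa)$ is in this range, because $\|\nabla f_1\|\le3\sqrt\kappa\|\mathbf z\|$. A gradient step of this length lowers the loss by at least

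$$\|\nabla f_1\|^2/(28\kappa)\ge f/(280\kappa).$$

The loss thus decays geometrically from this stage on. Since $\|\mathbf M^t-\mathbf M^*\|^2\le\frac{16}7f_1(\mathbf W^t)$, the theorem follows. □

### A.4 Proof of Theorem 5.5

The remaining ingredient is a bound on the noise, proved in Section B.4.

**Lemma A.4** (Noise). For the Gaussian noise of Theorem 5.5, the following holds with probability at least $1-C/n$. Under (a), $\|\mathcal A^*(\mathbf e)\|_{\rm op}^2\le C\sigma^2\mu_1n\log n/m$. Under (b), $\|\mathcal A^*(\mathbf e)\|_{\rm op}^2\le C\sigma^2n/m$.

*Proof of Theorem 5.5.* Parts 1 and 3 follow from Theorems 5.2 and 5.3 and Lemma A.4. For part 2, note that $\|\mathcal A\|_{\rm op}^2\le m^{-1}\sum_i\|\mathbf a_i\|^2\|\mathbf b_i\|^2$, and the right side has expectation at most $n^2$. By Markov's inequality, $\Lambda\le n^3$ with probability at least $1-1/n$. Now apply Theorem 5.4. □

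### A.5 Proof of Theorem 5.6

*Proof of part 1.* Let $F(\mathbf M)=\|\mathcal A(\mathbf M-\mathbf M^*)\|^2$. It suffices to find a local minimizer of $F$ among matrices of rank at most $r$ at which $F>0$. By continuity, any balanced factorization of it is a spurious local minimum of both $f_0$ and $f_1$.

We may assume that $n$ is large. After rotating and scaling, $\mathbf M^*=\operatorname{diag}(\boldsymbol\Sigma,\mathbf 0)$ and $\sigma_r=1$. Put $h=\frac12\sqrt{\log n}$. Take $c_1\ge1$ large enough for Lemma A.2. Take $c_2$ small enough that the range of $m$ forces

$$r\le10^{-6}h^2\qquad\text{and}\qquad m<nh^2/520. \tag{A.6}$$

Split $\mathbf a_i=(\boldsymbol\alpha_i,\mathbf a_i')$ and $\mathbf b_i=(\boldsymbol\beta_i,\mathbf b_i')$ after the first $r$ coordinates. Let $\boldsymbol\delta$ be the last standard basis vector of $\mathbb R^r$, and define

$$\mathbf u_i=-\frac{2\alpha_{i,r}\mathbf a_i'}{\|\mathbf a_i'\|^2},\qquad\mathbf v_i=-\frac{2\beta_{i,r}\mathbf b_i'}{\|\mathbf b_i'\|^2},\qquad\mathbf M_i=\begin{bmatrix}\boldsymbol\Sigma&\boldsymbol\delta\mathbf v_i^\top\\ \mathbf u_i\boldsymbol\delta^\top&\mathbf u_i\mathbf v_i^\top\end{bmatrix}.$$

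The matrix $\mathbf M_i$ has rank $r$ and depends only on sample $i$.

**Four events.** With probability at least $1-C/n$, all of the following hold.

1. Inequality (5.1) holds.
2. For every $i$, both $\|\mathbf a_i'\|^2$ and $\|\mathbf b_i'\|^2$ lie in $[n/2,2n]$.
3. For every $i$, $\sum_{j\ne i}(\mathbf a_j^\top(\mathbf M_i-\mathbf M^*)\mathbf b_j)^2\le2m\|\mathbf M_i-\mathbf M^*\|^2$.
4. For some $i$, we have $\alpha_{i,r},\beta_{i,r}\in[h,2h]$, and the first $r-1$ coordinates of each of $\boldsymbol\alpha_i$ and $\boldsymbol\beta_i$ have norm at most $2\sqrt r$.

The first event is Lemma A.2, and the second follows from chi-square concentration. For the third, condition on sample $i$. The normalized summands are independent, with mean one and bounded fourth moment. Their centered sum has fourth moment $O(m^2)$, so the bound fails with probability $O(m^{-2})$. A union bound over $i$ finishes this case.

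For the fourth event, a standard normal variable lies in $[h,2h]$ with probability at least $ce^{-h^2}=cn^{-1/4}$. Each norm bound holds independently with probability at least $3/4$. So each of the $m\ge n$ samples qualifies with probability at least $cn^{-1/2}$.

Fix a sample $i$ given by the fourth event, and drop the subscript from its features.

**The residual of this sample.** Put $\varepsilon=13h/\sqrt n$. Every matrix of rank at most $r$ within distance $\varepsilon$ of $\mathbf M^*$ has the form

$$\mathbf M=\begin{bmatrix}\mathbf G&\mathbf X^\top\\ \mathbf Y&\mathbf Y\mathbf G^{-1}\mathbf X^\top\end{bmatrix},\qquad\|\mathbf G^{-1}-\boldsymbol\Sigma^{-1}\|_{\rm op}\le2\varepsilon.$$

Let $\mathbf p=\mathbf Y^\top\mathbf a'$ and $\mathbf q=\mathbf X^\top\mathbf b'$. Both have norm at most $\varepsilon\sqrt{2n}\le19h$, and

$$\mathbf a^\top(\mathbf M-\mathbf M^*)\mathbf b=\boldsymbol\alpha^\top(\mathbf G-\boldsymbol\Sigma)\boldsymbol\beta+\boldsymbol\alpha^\top\mathbf q+\mathbf p^\top\boldsymbol\beta+\mathbf p^\top\mathbf G^{-1}\mathbf q. \tag{A.7}$$

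Consider the compact set

$$\mathcal K=\{\mathbf M:\operatorname{rank}(\mathbf M)\le r,\ \|\mathbf M-\mathbf M^*\|\le\varepsilon,\ p_r\le-\alpha_r\}.$$

It does not contain $\mathbf M^*$, for which $p_r=0$.

**A point of small loss in $\mathcal K$.** We have $\|\mathbf u_i\|^2,\|\mathbf v_i\|^2\le32h^2/n$. Hence $\|\mathbf M_i-\mathbf M^*\|^2\le65h^2/n$ for large $n$. At $\mathbf M_i$ we have $\mathbf p=-2\alpha_r\boldsymbol\delta$ and $\mathbf q=-2\beta_r\boldsymbol\delta$. So $\mathbf M_i\in\mathcal K$, and (A.7) vanishes there. The third event gives

$$F(\mathbf M_i)\le130h^2/n.$$

**The loss on the boundary.** If $\mathbf M\in\mathcal K$ and $\|\mathbf M-\mathbf M^*\|=\varepsilon$, then (5.1) gives $F(\mathbf M)\ge\frac78\cdot169h^2/n>130h^2/n$.

Suppose instead that $\mathbf M\in\mathcal K$ and $p_r=-\alpha_r$. Replacing $\mathbf G$ by $\boldsymbol\Sigma$ changes (A.7) by $O(\varepsilon h^2)=o(h^2)$. After this replacement, coordinate $r$ contributes

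$$\alpha_rq_r+p_r\beta_r+p_rq_r=-\alpha_r\beta_r\le-h^2.$$

The other coordinates contribute at most $76h\sqrt r+361h^2/2000\le0.26h^2$ in absolute value. Thus (A.7) has absolute value at least $h^2/2$. By (A.6),

$$F(\mathbf M)\ge h^4/(4m)>130h^2/n.$$

At a minimizer of $F$ over $\mathcal K$, both the distance constraint and the constraint on $p_r$ are therefore strict. It is a local minimizer among all matrices of rank at most $r$. It differs from $\mathbf M^*$, so its loss is positive by (5.1). □

*Proof of part 2.* Let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$, which has dimension $r(2n-r)>m$. For each fixed nonzero $\mathbf Z\in\mathcal T$, we have $\mathbf a^\top\mathbf Z\mathbf b\ne0$ almost surely. By induction, the $m$ matrices $\mathcal P_{\mathcal T}(\mathbf a_i\mathbf b_i^\top)$ are almost surely linearly independent. So $\mathcal A$, restricted to the manifold of rank-$r$ matrices, is a submersion at $\mathbf M^*$. Its fiber through $\mathbf M^*$ has positive dimension. A balanced factorization of any other point of this fiber has zero loss. □

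### A.6 Proof of Theorem 5.7

*Proof.* Divide the $d$ objects on each side into $n$ groups. Groups $2,\ldots,n$ each contain a fraction $\pi=1/(\mu n)$ of the objects. Group 1 contains the remaining fraction, which is at least $1/2$. The columns of each feature matrix are the normalized indicators of the groups. Let $M^*_{11}=1$, and let all other entries of $\mathbf M^*$ be zero. Assumption 3.1 holds with $\mu_0=2$ and $\mu_1=\mu$. Moreover,

$$F(\mathbf M):=\|\mathcal A(\mathbf M-\mathbf M^*)\|^2=\sum_{i,j}w_{ij}(M_{ij}-M^*_{ij})^2,$$

where $w_{ij}>0$ if some sample falls in the pair of groups $(i,j)$, and $w_{ij}=0$ otherwise.

Each pair in the first row or column is missed with probability at most $e^{-m\pi/2}\le n^{-2}$. So all of them are sampled with probability at least $1-2/n$. A rank-one matrix with nonzero $(1,1)$ entry is determined by its first row and column, which proves uniqueness.

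Let $N$ count the unsampled pairs with $i,j\ge2$. Since $\pi\le1/4$,

$$\mathbb EN=(n-1)^2(1-\pi^2)^m\ge(n-1)^2n^{-16/15}.$$

The indicators are negatively correlated, because $(1-2\pi^2)^m\le(1-\pi^2)^{2m}$. Chebyshev's inequality gives $\mathbb P(N=0)\le1/\mathbb EN\le C/\sqrt n$.

Choose an unsampled pair $(i,j)$ with $i,j\ge2$, and a number $s\ge2w_{11}/\min\{w_{1j},w_{i1}\}$. Let $\widehat{\mathbf M}$ have entry $s$ at $(i,j)$ and zeros elsewhere. Then $F(\widehat{\mathbf M})=w_{11}=F(\mathbf 0)$.

Every nearby rank-one matrix $\mathbf M$ satisfies $M_{ij}\ge s/2$ and $M_{11}M_{ij}=M_{1j}M_{i1}$. Hence $|M_{11}|\le(M_{1j}^2+M_{i1}^2)/s$, and

$$F(\mathbf M)\ge w_{11}(1-2|M_{11}|)+w_{1j}M_{1j}^2+w_{i1}M_{i1}^2\ge w_{11}.$$

A balanced factorization of $\widehat{\mathbf M}$ is the required local minimum. □

## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

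*Proof.* A symmetric matrix $\mathbf B$ with upper right block $\mathbf B_{12}\in\mathbb R^{n_1\times n_2}$ satisfies

$$4\|\mathbf B_{12}\|^2=\|\mathbf B\|^2-\operatorname{tr}(\mathbf B\mathbf J\mathbf B\mathbf J). \tag{B.1}$$

Define

$$\mathbf X=\mathbf W\mathbf W^\top-\mathbf W^*\mathbf W^{*\top},\qquad\mathbf Y=\mathbf H\mathbf W^{*\top}+\mathbf W^*\mathbf H^\top,\qquad\mathbf G=\mathbf H^\top\mathbf J\mathbf W^*.$$

Since $\mathbf W^{*\top}\mathbf J\mathbf W^*=\mathbf 0$, we have

$$\operatorname{tr}(\mathbf X\mathbf J\mathbf X\mathbf J)=\|\mathbf W^\top\mathbf J\mathbf W\|^2-2\|\mathbf G\|^2,\qquad\operatorname{tr}(\mathbf Y\mathbf J\mathbf Y\mathbf J)=2\operatorname{tr}(\mathbf G^2).$$

Also $D\Phi_0(\mathbf W^*)\mathbf H=(\mathbf Y_{12},\frac12(\mathbf G+\mathbf G^\top))$. Applying (B.1) to $\mathbf X$ and $\mathbf Y$ gives

$$4\rho^2=\|\mathbf X\|^2+2\|\mathbf G\|^2,\qquad4\|D\Phi_0(\mathbf W^*)\mathbf H\|^2=\|\mathbf Y\|^2+2\|\mathbf G\|^2. \tag{B.2}$$

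Let $\mathbf D=\mathbf H^\top\mathbf H$, $\mathbf P=\mathbf W^\top\mathbf W^*$ and $\mathbf S=\mathbf H^\top\mathbf W^*$. Then $\mathbf P-\mathbf S=\mathbf W^{*\top}\mathbf W^*$, so $\mathbf S$ is symmetric. Both $\mathbf D$ and $\mathbf P$ are positive semidefinite, so $\langle\mathbf D,\mathbf P\rangle\ge0$. Using $\mathbf X=\mathbf Y+\mathbf H\mathbf H^\top$, we find

$$\|\mathbf Y\|^2=2\langle\mathbf D,\mathbf P\rangle-2\langle\mathbf D,\mathbf S\rangle+2\|\mathbf S\|^2,$$

$$\|\mathbf X\|^2=2\langle\mathbf D,\mathbf P\rangle+2\langle\mathbf D,\mathbf S\rangle+2\|\mathbf S\|^2+\|\mathbf D\|^2.$$

**Part (i).** These formulas give

$$17\|\mathbf X\|^2-4\|\mathbf Y\|^2=26\langle\mathbf D,\mathbf P\rangle+26\|\mathbf S\|^2+42\langle\mathbf D,\mathbf S\rangle+17\|\mathbf D\|^2.$$

This is nonnegative because $21^2<26\cdot17$. The claim follows from (B.2).

**Part (ii).** Completing the square gives

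$$4\rho^2\ge\|\mathbf X\|^2\ge2\|\mathbf S+\mathbf D/2\|^2+\tfrac12\|\mathbf D\|^2\ge\frac{(\operatorname{tr}\mathbf D)^2}{2k}=\frac{\|\mathbf H\|^4}{2k}.$$

Next,

$$\|\mathbf X\|^2-\tfrac12\langle\mathbf D,\mathbf P-\mathbf S\rangle=\tfrac32\langle\mathbf D,\mathbf P\rangle+2\|\mathbf S\|^2+\tfrac52\langle\mathbf D,\mathbf S\rangle+\|\mathbf D\|^2\ge0,$$

because $(5/4)^2<2$. When $k=r$ we have $\mathbf P-\mathbf S\succeq2\sigma_r\mathbf I$, so $4\rho^2\ge\sigma_r\|\mathbf H\|^2$.

**Part (iii).** Applying (B.1) to $\mathbf E\mathbf E^\top$ gives $2\|\Phi_0(\mathbf E)\|=\|\mathbf E\mathbf E^\top\|\le\|\mathbf E\|^2$. The second identity in (B.2) did not use the alignment of $\mathbf W^*$, so it holds with any $\mathbf E$ in place of $\mathbf H$. Its right side is then at most $6\|\mathbf W^*\|_{\rm op}^2\|\mathbf E\|^2=12\sigma_1\|\mathbf E\|^2$. □

### B.2 Proof of Lemma A.2

The argument is a truncated form of the small-ball method (Koltchinskii and Mendelson, 2015).

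*Proof.* Let $\|\mathbf Z\|=1$, with singular values $s_j$ and right singular vectors $\mathbf v_j$. For $x,x'\ge0$ we have $\min\{xx',K^2\}\ge\min\{x,K\}\min\{x',K\}$. Conditioning on $\mathbf b$, and then using concavity and $\sum_js_j^2=1$, we get

$$\begin{aligned}\mathbb E\min\{(\mathbf a^\top\mathbf Z\mathbf b)^2,K^2\}&\ge0.95\,\mathbb E\min\{\|\mathbf Z\mathbf b\|^2,K\}\\&\ge0.95\sum_js_j^2\,\mathbb E\min\{\langle\mathbf b,\mathbf v_j\rangle^2,K\}\ge0.9025.\end{aligned} \tag{B.3}$$

Consider the sets $S_{\mathbf Z,x}=\{(\mathbf a,\mathbf b):(\mathbf a^\top\mathbf Z\mathbf b)^2>x\}$ with $\operatorname{rank}(\mathbf Z)\le2k$. After factorizing $\mathbf Z$, membership is decided by the sign of a polynomial of degree four in at most $N=5kn$ parameters. By Lemma C.1, these sets cut out at most $2(16em/N)^N$ subsets of any $2m$ points.

Let $P$ be the law of $(\mathbf a,\mathbf b)$ and $P_m$ the empirical law. By Lemma C.2, with probability at least $1-e^{-n}$, all these sets satisfy

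$$P_m(S)\ge P(S)-2\sqrt{P(S)\,\Gamma/m},\qquad\Gamma=N\log(16em/N)+n+\log8.$$

For $\|\mathbf Z\|=1$, isotropy and independence give $\int_0^\infty P(S_{\mathbf Z,x})\,dx=1$. The Cauchy–Schwarz inequality then gives $\int_0^{K^2}\sqrt{P(S_{\mathbf Z,x})}\,dx\le K$. Together with (B.3), this yields

$$\|\mathcal A(\mathbf Z)\|^2\ge\int_0^{K^2}P_m(S_{\mathbf Z,x})\,dx\ge0.9025-2K\sqrt{\Gamma/m}.$$

When $m\ge CK^2\log(2K)\,kn$, the subtracted term is at most $0.025$. This proves (5.1). □

### B.3 Proof of Lemma A.3

The incoherent case is the tangent space estimate of Xu et al. (2013) and Zhang et al. (2018, Lemma B.2). We include the short proof for our sampling model.

*Proof.* Let $\mathbf x_i=\mathcal P_{\mathcal T}(\mathbf a_i\mathbf b_i^\top)$. These are independent isotropic vectors in $\mathcal T$, whose dimension is at most $2rn$. We must show that $\|m^{-1}\sum_i\mathbf x_i\mathbf x_i^\top\|_{\rm op}\le9/8$. Note that

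$$\|\mathbf x_i\|^2\le\|\overline{\mathbf U}^\top\mathbf a_i\|^2\|\mathbf b_i\|^2+\|\mathbf a_i\|^2\|\overline{\mathbf V}^\top\mathbf b_i\|^2. \tag{B.4}$$

**Incoherent features.** The right side of (B.4) is at most $2\mu_0\mu_1rn$. Apply Lemma C.3(i) with $\delta=1/8$.

**Sub-Gaussian features.** Let $\|\mathbf Z\|=1$ and $q\ge2$. Conditioning on $\mathbf b$ and applying Minkowski's inequality gives

$$\|\mathbf a^\top\mathbf Z\mathbf b\|_{L^q}\le\tau\sqrt q\,\Big\|\sum_js_j^2\langle\mathbf b,\mathbf v_j\rangle^2\Big\|_{L^{q/2}}^{1/2}\le\tau^2q.$$

The one-dimensional marginals of $\mathbf x_i$ are therefore uniformly subexponential.

By a standard net argument, an $l$-dimensional projection of $\mathbf a$ or $\mathbf b$ has squared norm at most $C(l+x)$ with probability at least $1-e^{-x}$. By (B.4) and a union bound, with probability at least $1-C/m$ every sample satisfies

$$\|\mathbf x_i\|^2\le D:=\lceil C(n+\log m)(r+\log m)\rceil.$$

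We may take $D\ge2rn$. The assumption on $m$ makes $D/m$ smaller than any prescribed constant.

Apply Lemma C.4 to the truncated vectors $\mathbf x_i\mathbb 1\{\|\mathbf x_i\|^2\le D\}$, embedded in $\mathbb R^D$. Their second moment matrix is at most $\mathbf I$. So their empirical second moment matrix has norm at most $1+C\sqrt{D/m}\le9/8$, except with probability $2e^{-c\sqrt D}\le C/n$. On the event above, truncation changes none of the vectors. □

### B.4 Proof of Lemma A.4

*Proof.* We have $m\mathcal A^*(\mathbf e)=\sum_i\xi_i\mathbf a_i\mathbf b_i^\top$.

**Case (a).** By Lemma C.3(i), both $\sum_i\mathbf a_i\mathbf a_i^\top$ and $\sum_i\mathbf b_i\mathbf b_i^\top$ have operator norm at most $2m$, with probability at least $1-C/n$. Given such features, the sum is a matrix Gaussian series with variance parameter at most $2\sigma^2\mu_1nm$. Lemma C.3(ii) gives the claim.

**Case (b).** Let $\mathbf S=\sum_i\xi_i^2\mathbf a_i\mathbf a_i^\top$. Condition on the noise. Bernstein's inequality and a net of the unit sphere give

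$$\|\mathbf S\|_{\rm op}\le C\Big(\sum_i\xi_i^2+n\max_i\xi_i^2\Big)$$

with probability at least $1-e^{-n}$. Except with probability $C/m$, the right side is at most $C\sigma^2(m+n\log m)\le C\sigma^2m$.

Now condition on all $|\xi_i|$ and $\mathbf a_i$. The vectors $\operatorname{sign}(\xi_i)\mathbf b_i$ are independent, centered and sub-Gaussian. For unit $\mathbf u,\mathbf v$, the sum $\sum_i\xi_i\langle\mathbf a_i,\mathbf u\rangle\langle\mathbf b_i,\mathbf v\rangle$ is therefore sub-Gaussian with variance proxy $C\|\mathbf S\|_{\rm op}$. A union bound over nets of the two spheres gives $\|m\mathcal A^*(\mathbf e)\|_{\rm op}^2\le Cn\|\mathbf S\|_{\rm op}$ with probability at least $1-e^{-n}$. □

## C Additional Auxiliary Lemmas

We record the published results used above.

**Lemma C.1** (Anthony and Bartlett, 1999, Theorem 8.3). Let $p_1,\ldots,p_l$ be polynomials of degree at most $q$ in $N\le l$ real variables. The vector $(\mathbb 1\{p_i(\theta)>0\})_{i\le l}$ takes at most $2(2elq/N)^N$ values as $\theta$ ranges over $\mathbb R^N$.

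**Lemma C.2** (Boucheron et al., 2005, Theorem 5.1). Suppose that a class of sets cuts out at most $\Pi$ subsets of any $2m$ points. Let $P_m$ be the empirical law of $m$ independent samples from $P$. With probability at least $1-\delta$, every set $S$ in the class satisfies

$$P(S)-P_m(S)\le2\sqrt{P(S)\,\frac{\log\Pi+\log(4/\delta)}m}.$$

**Lemma C.3** (Tropp, 2012).

(i) Let $\mathbf x_1,\ldots,\mathbf x_m\in\mathbb R^N$ be independent and isotropic, with $\|\mathbf x_i\|^2\le R$ almost surely. For $\delta\in(0,1]$,

$$\mathbb P\Big(\Big\|\frac1m\sum_i\mathbf x_i\mathbf x_i^\top\Big\|_{\rm op}\ge1+\delta\Big)\le Ne^{-\delta^2m/(3R)}.$$

(ii) Let $\mathbf B_i\in\mathbb R^{n_1\times n_2}$ be fixed, and let $g_i$ be independent standard normal variables. Put $v=\max\{\|\sum_i\mathbf B_i\mathbf B_i^\top\|_{\rm op},\|\sum_i\mathbf B_i^\top\mathbf B_i\|_{\rm op}\}$. For $x\ge0$,

$$\mathbb P\Big(\Big\|\sum_ig_i\mathbf B_i\Big\|_{\rm op}\ge x\Big)\le(n_1+n_2)e^{-x^2/(2v)}.$$

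**Lemma C.4** (Adamczak et al., 2011, Theorem 1, bounded case). Let $m\ge D$, and let $\mathbf x_1,\ldots,\mathbf x_m\in\mathbb R^D$ be independent with $\|\mathbf x_i\|^2\le D$ almost surely. Suppose that $\|\langle\mathbf x_i,\mathbf u\rangle\|_{L^q}\le\psi q$ for all unit $\mathbf u$ and all $q\ge2$. With probability at least $1-2e^{-c\sqrt D}$,

$$\Big\|\frac1m\sum_i\big(\mathbf x_i\mathbf x_i^\top-\mathbb E\mathbf x_i\mathbf x_i^\top\big)\Big\|_{\rm op}\le C(1+\psi)^2\sqrt{D/m}.$$
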